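\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\tE}{\tilde{\mathcal E}}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}

\title{\LARGE \bf Opinion dynamics on signed graphons:\\ How many pieces does a piece-wise constant model need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many communities a piece-wise constant model needs in order to reproduce, with small $L^2$ error $\eps$, a solution of an opinion dynamics on a signed graphon. Initial opinions lie in $[-1,1]$. The communities and their real interaction weights are chosen freely and may depend on the initial condition. On a fixed bounded time interval, we show that the worst-case number is $\exp\big((\frac12+o(1))\log^2(1/\eps)/\log\log(1/\eps)\big)$, for both the repelling and the opposing model. Our main result is that, for the opposing model, a number of communities that depends only on $\eps$ suffices for all times at once, with no assumption on regularity, connectivity or spectral gap. The worst-case number then lies between $\exp(c\eps^{-2})$ and $\exp(C\eps^{-2}\log^3(1/\eps))$. Examples show that no such bound holds for the repelling model, or when the weights are obtained by averaging the graphon.
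\end{abstract}

\section{Introduction}

Models of opinion formation on large networks often group the individuals into a few homogeneous communities. The evolution is then described by a small system of differential equations, whose coefficients say how much each community trusts or distrusts the others. Two standard rules account for distrust: the \emph{repelling} rule and the \emph{opposing} rule~\cite{altafini,shi}.

In the language of graph limits~\cite{lovasz}, a model with finitely many communities is a piece-wise constant graphon. Aletti and Naldi~\cite{aletti} studied opinion dynamics in this case. Prisant, Garin and Frasca~\cite{pgf,pgf2} defined both dynamics on arbitrary signed graphons and proved that they approximate large sampled graphs on bounded time intervals. In the three-party example of~\cite{pgf}, the opinions inside a party remain spread out, which a model with one opinion per party cannot reproduce. This raises a quantitative question: how many parties would it take?

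We give three answers, for a given initial condition with values in $[-1,1]$, an $L^2$ error $\eps$, and freely chosen communities and weights. First, on a fixed time interval the worst-case number is quasi-polynomial in $1/\eps$, and we find the exact asymptotics of its logarithm for both rules (Theorem~\ref{thm:finite}). Second, for the opposing rule the number stays finite on the whole half-line $t\ge0$, and its logarithm is $\eps^{-2}$ up to logarithmic factors (Theorem~\ref{thm:infinite}). This is our main result. It includes the classical consensus dynamics, and it gives a bound for finite undirected signed graphs that does not depend on their size or density (Corollary~\ref{cor:graphs}). Third, no bound of this kind is possible if the weights between communities are the averages of the original weights (Proposition~\ref{prop:averaging}).

\paragraph*{Related work}
The general tool for piece-wise constant approximation is the weak regularity lemma~\cite{frieze}, which also has a version for graphons carrying a signal~\cite{levie}. Combined with the Gr\"onwall argument of~\cite{pgf}, it gives on $[0,T]$ a number of blocks that is exponential in a power of $e^T/\eps$. The exponential cannot be removed from that lemma~\cite{conlon}, and the bound says nothing for $T=\infty$. The recent spectral reduction of graphon dynamics in~\cite{masuda} also controls trajectories by a Gr\"onwall estimate. The long-time behavior of the opposing model on a given graphon is studied in~\cite{pgf3}.

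Clustering is an established method of model reduction for networks~\cite{monshizadeh,ishizaki} and for Markov chains~\cite{hilder}. The closest work to ours is~\cite{cheng}, which treats the weights of the reduced network as free parameters and optimizes them numerically for a given clustering. The guarantees in these works depend on the network and on the clustering. We are not aware of an earlier bound on the number of clusters that holds for all times and depends only on the accuracy.

Several of our tools are classical. The order $\log^2(1/\eps)/\log\log(1/\eps)$ is that of the metric entropy of classes of entire functions~\cite{kolmogorov}, and grouping nodes with similar responses is the idea of~\cite{ishizaki}. The proof of Theorem~\ref{thm:infinite} uses energy counting as in regularity lemmas, the approximating forms of Dirichlet form theory~\cite{fukushima}, rounding on a randomly shifted grid, and systematic sampling~\cite{madow}. Its new ingredient is a network built in layers, one for each range of time scales, in which the fast layers leave the slow variables exactly invariant.

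\paragraph*{Outline}
Section~\ref{sec:setting} defines the dynamics and the approximation problem. Section~\ref{sec:finite} treats bounded time intervals and Section~\ref{sec:infinite} treats the half-line. Section~\ref{sec:examples} contains examples that delimit the main theorem, and Section~\ref{sec:conclusion} lists open questions.

\section{Opinion dynamics on graphons and block models}\label{sec:setting}

In this section we recall the two dynamics, define the quantity to be estimated, and collect some properties of the opposing model.

\subsection{Opinion dynamics on signed graphons}

Let $I=[0,1]$, and write $|A|$ for the Lebesgue measure of $A\subset I$. A \emph{kernel} is a bounded symmetric measurable function $W:I^2\to\mathbb R$, and a (signed) \emph{graphon} is a kernel with values in $[-1,1]$. We set $T_Wf(x)=\int_IW(x,y)f(y)\dd y$. The repelling and opposing Laplacians are
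\[
L^{\rm r}_Wf(x)=\int_IW(x,y)\big(f(x)-f(y)\big)\dd y,\qquad
L^{\rm o}_Wf(x)=\int_I\big(|W(x,y)|f(x)-W(x,y)f(y)\big)\dd y .
\]
With $L$ equal to either of them, the dynamics of~\cite{pgf} is $\partial_tu=-Lu$, $u(0)=g$, and its solution is $u(t)=e^{-tL}g$. When $W\ge0$, both reduce to the usual consensus dynamics. When $W$ is a graphon, $L$ has norm at most $2$ on $L^2(I)$ and on $L^\infty(I)$.

\subsection{Block models}

Let $\cP$ be a finite partition of $I$ into measurable sets of positive measure, called \emph{blocks}. A \emph{block function} is a function that is constant on each block, and $\Pi_\cP$ denotes the orthogonal projection on block functions. Null sets are ignored throughout.

\begin{defi}[Block model]
A block model consists of a partition $\cP$, a kernel $U$ that is constant on each product of two blocks, and a block function $v_0$. Its solution for the rule $\bullet\in\{{\rm r},{\rm o}\}$ is $v(t)=e^{-tL^\bullet_U}v_0$, which is a block function for every $t$.
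\end{defi}

We do not require $|U|\le1$. Dividing $U$ by $\|U\|_\infty$ only changes the unit of time, so a block model is a signed stochastic block model together with a speed parameter.

\begin{defi}[Number of blocks]
For $\eps>0$ and $0<T\le\infty$, let $k^\bullet(W,g;\eps,T)$ be the least number of blocks of a block model such that
\[
\|e^{-tL_W^\bullet}g-v(t)\|_2\le\eps\qquad\text{for all } t\in[0,T),
\]
or $\infty$ if there is no such model. Let $K^\bullet(\eps,T)$ be its supremum over all graphons $W$ and all $g$ with $\|g\|_\infty\le1$.
\end{defi}

\subsection{Properties of the opposing model}

Let $W$ be any kernel and $L=L_W^{\rm o}$. The operator $L$ is self-adjoint and nonnegative, because
\[
\cE(f):=\langle Lf,f\rangle=\frac12\int_{I^2}|W(x,y)|\big(f(x)-\sign(W(x,y))f(y)\big)^2\dd x\dd y .
\]
Hence $u(t)$ converges in $L^2$ to the projection $u(\infty)$ of $g$ on $\ker L$. By the spectral theorem, for $0\le s\le t\le s'\le\infty$,
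\begin{equation}\label{eq:monotone}
\max\big\{\|u(s)-u(t)\|_2^2,\ \|u(t)-u(s')\|_2^2\big\}\le\|u(s)-u(s')\|_2^2\le\|u(s)\|_2^2-\|u(s')\|_2^2 .
\end{equation}

Let $X_t$ be the Markov process that starts from a uniform point of $I$ and jumps from $x$ to $\mathrm dy$ at rate $|W(x,y)|\dd y$. Since $W$ is symmetric, every $X_t$ is uniform. Let $S_t$ be the product of the signs of $W$ over the jumps made up to time $t$. Conditioning on the first jump gives $e^{-tL}f(x)=\E[S_tf(X_t)\mid X_0=x]$. This formula and the spectral theorem give, respectively,
\begin{equation}\label{eq:smoothing}
\|e^{-tL}f\|_\infty\le\|f\|_\infty,\qquad \cE(e^{-tL}f)\le\|f\|_2^2/t .
\end{equation}
For $h>0$, define $L_h=(1-e^{-hL})/h$ and the random variable $\nabla_hf=f(X_0)-S_hf(X_h)$. Expanding the product, and using $L_h\le L$, we get
\begin{equation}\label{eq:gradient}
\langle L_hf,\phi\rangle=\frac1{2h}\E[\nabla_hf\,\nabla_h\phi],\qquad \E[(\nabla_hf)^2]\le2h\,\cE(f).
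\end{equation}
The next lemma shows that every form of this type defines an opposing block model.

\begin{lem}[Forms as block models]\label{lem:realization}
Let $\mu$ be a finite nonnegative measure on $I\times I\times\{\pm1\}$ whose two marginals on $I$ are absolutely continuous. For every partition $\cP$ there is a kernel $U$, constant on products of blocks, such that
\[
\langle L_U^{\rm o}f,\phi\rangle=\frac12\int\big(f(x)-\sigma f(y)\big)\big(\phi(x)-\sigma\phi(y)\big)\dd\mu(x,y,\sigma)
\]
for all block functions $f,\phi$. If $\mu$ is carried by $\{\sigma=1\}$, then $U\ge0$.
\end{lem}

\begin{proof}
We may symmetrize $\mu$ in $(x,y)$ and take $\phi=f$. Let $f_a$ be the value of $f$ on the block $P_a$, let $\mu^\pm_{ab}=\mu(P_a\times P_b\times\{\pm1\})$, and let $\rho_{ab}=\min(\mu^+_{ab},\mu^-_{ab})$. For $a\ne b$,
\[
\mu^+_{ab}(f_a-f_b)^2+\mu^-_{ab}(f_a+f_b)^2
=|\mu^+_{ab}-\mu^-_{ab}|\big(f_a-\sign(\mu^+_{ab}-\mu^-_{ab})f_b\big)^2+2\rho_{ab}(f_a^2+f_b^2).
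\]
A value $U_{aa}\le0$ on $P_a\times P_a$ contributes $2|U_{aa}||P_a|^2f_a^2$ to $\langle L^{\rm o}_Uf,f\rangle$. It is therefore enough to set
\[
U_{ab}=\frac{\mu^+_{ab}-\mu^-_{ab}}{|P_a||P_b|}\quad(a\ne b),\qquad
U_{aa}=-\frac{\mu^-_{aa}+\sum_{b\ne a}\rho_{ab}}{|P_a|^2}.
\]
\end{proof}

\section{Approximation on bounded time intervals}\label{sec:finite}

The opinion of each individual is an entire function of time, so that a few Taylor coefficients determine it on $[0,T]$ up to a small error. We show that grouping the individuals by these coefficients is asymptotically optimal.

\begin{thm}[Number of blocks on a bounded interval]\label{thm:finite}
Fix $0<T<\infty$ and $\bullet\in\{{\rm r},{\rm o}\}$. As $\eps\to0$,
\[
\log K^\bullet(\eps,T)=\Big(\frac12+o(1)\Big)\frac{\log^2(1/\eps)}{\log\log(1/\eps)} .
\]
Moreover, there is a single pair $(W,g)$, with $0\le W\le1$ and $\|g\|_\infty\le1$, for which $\log k^\bullet(W,g;\eps,T)$ has the same asymptotics.
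\end{thm}

\begin{proof}
In this proof, $C$ denotes constants that depend only on $T$. Let $\Lambda=\log(1/\eps)$ and $a_j=(2T)^j/j!$, and let $m$ be the least integer such that $\sum_{j>m}a_j\le\eps$. By Stirling's formula, $m\log m\sim\Lambda$, and so $m\sim\Lambda/\log\Lambda$. Consequently
\begin{equation}\label{eq:H}
H:=\sum_{j=0}^m\log\frac1{\eps\, j!}=(m+1)\Lambda-\frac12m^2\log m+O(m^2)\sim\frac{\Lambda^2}{2\log\Lambda},
\end{equation}
while $m^2$ and $\Lambda$ are both $o(H)$. The Taylor polynomial $u_m(x,t)=\sum_{j\le m}(-t)^jL^jg(x)/j!$ satisfies $\|u(t)-u_m(t)\|_\infty\le\eps$ on $[0,T]$.

\emph{Upper bound.} For $0\le j\le m$, the function $2^{-j}L^jg$ takes values in $[-1,1]$. Cut this range into $n_j=\lceil2(m+1)a_j/\eps\rceil$ equal intervals. Let $\cP$ be the partition generated by all the preimages, and let $\Pi=\Pi_\cP$. Each of the $m+1$ terms of $u_m(t)$ varies by at most $\eps/(m+1)$ on a block, so $\|u(t)-\Pi u(t)\|_2\le2\eps$ on $[0,T]$. The minimality of $m$ gives $\eps\le C^m/m!$. Hence $n_j\le C^m/(\eps j!)$, and the logarithm of the number of blocks is at most $H+O(m^2)$.

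On block functions, $\Pi L$ is the Laplacian of a block model. For the repelling rule, $U$ consists of the averages of $W$ on products of blocks. For the opposing rule, we apply Lemma~\ref{lem:realization} to the measure $|W(x,y)|\dd x\dd y$ with $\sigma=\sign W(x,y)$. Take $v_0=\Pi g$. Then $\zeta=\Pi u-v$ satisfies
\[
\zeta'=-\Pi L\zeta-\Pi L(u-\Pi u),\qquad\zeta(0)=0,
\]
so that $\|\zeta(t)\|_2\le4Te^{2T}\eps$. The total error is at most $C\eps$, and replacing $\eps$ by $\eps/C$ does not affect~\eqref{eq:H}.

\emph{Lower bound.} On the probability space $I$, choose independent random variables $\vartheta,\xi_1,\xi_2,\dots$, with $\vartheta$ uniform in $[0,\pi]$ and each $\xi_i$ uniform in $[-1,1]$. Put $e_r=\cos(r\vartheta)$, $g=e_1$ and
\[
W(x,y)=\frac12+\frac{e_1(x)+e_1(y)}8+\sum_{i\ge1}2^{-i-3}\big(\xi_i(x)e_i(y)+e_i(x)\xi_i(y)\big).
\]
Then $0\le W\le1$, and for both rules $Lf=d\,f-T_Wf$ with $d=T_We_0=\frac12+\frac18e_1$. For $i,r\ge1$ we have
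\[
d\,e_r=\tfrac12e_r+\tfrac1{16}(e_{r-1}+e_{r+1}),\quad
T_We_r=\tfrac1{16}\one_{r=1}+2^{-r-4}\xi_r,\quad
T_W\xi_i=\tfrac132^{-i-3}e_i,\quad T_W(\xi_ie_r)=0 .
\]
By induction, $L^jg$ is a linear combination of the $e_r$ with $0\le r\le j+1$ and of the $\xi_ie_r$ with $r\ge0$ and $i+r\le j$. The coefficient of $e_{j+1}$ is $16^{-j}$, and for $j\ge1$ the coefficient of $\xi_j$ is $-2^{-j-4}16^{-(j-1)}=-32^{-j}$. Thus, for suitable functions $G_j$,
\begin{equation}\label{eq:triangular}
L^jg=-32^{-j}\xi_j+G_j(\vartheta,\xi_1,\dots,\xi_{j-1}),\qquad j\ge1 .
\end{equation}

Consider a model with $k$ blocks and error at most $\eps$. By Markov's inequality, the set
\[
A=\Big\{x:\ \frac1T\int_0^T|u_m(x,t)-v(x,t)|^2\dd t\le8\eps^2\Big\}
\]
has measure at least $1/2$. If $x,x'\in A$ lie in the same block $P$, the polynomial $u_m(x,\cdot)-u_m(x',\cdot)$ has root mean square at most $6\eps$ on $[0,T]$. The coefficients of a polynomial of degree at most $m$ are bounded by $C^m$ times its root mean square, as one sees by expanding it in Legendre polynomials. Therefore $|L^jg(x)-L^jg(x')|\le C^mj!\,\eps$ for all $j\le m$.

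Fix $x'$. By~\eqref{eq:triangular}, on $A\cap P$ each $\xi_j$ with $j\le m$ lies in an interval of length $C^mj!\,\eps$ that is determined by $\vartheta,\xi_1,\dots,\xi_{j-1}$. Independence gives $|A\cap P|\le\prod_{j=1}^m(C^mj!\,\eps)$. Summing over the blocks, we obtain $\log k\ge H-O(m^2+\Lambda)$.
\end{proof}

\section{Approximation for all times}\label{sec:infinite}

In this section we consider the opposing model. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and we assume that $\eps$ is smaller than an absolute constant.

By~\eqref{eq:monotone}, the whole trajectory stays within $\eps$ of $O(\eps^{-2})$ of its points, so it is easy to find a partition on which all the $u(t)$ are nearly constant. The difficulty lies in the weights, since rounding a slowly varying function creates jumps that fast interactions smooth out. We first solve this problem on well-separated time windows. The parameters are
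\begin{equation}\label{eq:parameters}
p=\lceil6\log_2(1/\eps)\rceil,\qquad\eta=2^{-p}\le\eps^6,\qquad R=\eta^{-14}.
\end{equation}

\begin{prop}[Approximation on separated windows]\label{prop:windows}
Let $W$ be a kernel and $\|g\|_\infty\le1$. Let $[a_j,b_j]\subset(0,\infty)$, $j=1,\dots,N$, be windows such that
\[
b_j=R^{\ell_j}a_j\ \text{ with integers }\ell_j\ge0,\qquad a_{j+1}\ge Rb_j,\qquad\sum_j(\ell_j+1)\le\eps^{-3}.
\]
Then there is an opposing block model with $k$ blocks such that:
\begin{enumerate}
\item $\log k\lesssim p^3\sum_j(\ell_j+1)^2$;
\item $\|u(t)-v(t)\|_2\le\eps$ for $t=0$ and for every $t$ in the windows;
\item some $z\in\ker L^{\rm o}_U$ satisfies $\|z-u(\infty)\|_2\le\eps$.
\end{enumerate}
If $W\ge0$, then $U\ge0$.
\end{prop}

\begin{proof}
\emph{Step 1: one auxiliary trajectory for each window.} Let $h_j=\eta^2a_j$, so that
\begin{equation}\label{eq:separation}
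h_{j+1}\ge\eta^{-12}b_j .
\end{equation}
For $s\ge h_j$, define $y_j(s)=e^{-(s-h_j)L_{h_j}}u(h_j)$. Omitting the index $j$, we claim that for $s\ge h$, $r\ge0$ and $t>0$,
\begin{equation}\label{eq:y}
\|y(s)\|_\infty\le1,\qquad\|y^{(r)}(s)\|_2\le\frac{r!}{s^r},\qquad\cE(y(s))\le\frac1s,\qquad\|y(t+h)-u(t)\|_2\le\frac ht .
\end{equation}
The first bound follows from~\eqref{eq:smoothing}, since $e^{-sL_h}$ is a Poisson average of the powers of $e^{-hL}$. For the others, let $\lambda>0$ and $\psi=(1-e^{-h\lambda})/h$. Then
\[
\lambda e^{-h\lambda}\le\frac{\lambda}{1+h\lambda}\le\psi\le\lambda .
\]
The function $y(s)$ is obtained from $g$ by the spectral multiplier $\chi_s=e^{-(s-h)\psi-h\lambda}\le e^{-s\psi}$. The second and third bounds follow from $\psi^r\chi_s\le r!/s^r$ and $\lambda\chi_s^2\le\psi e^{-s\psi}\le1/s$. Finally, $e^{-(t+h)\lambda}\le\chi_{t+h}\le e^{-t\psi}$. The left-hand side is at least $e^{-t\lambda}-h/t$. The right-hand side is at most $e^{-t\lambda}+h/t$, because $\xi\mapsto e^{-t/\xi}$ is $(1/t)$-Lipschitz and $1/\psi-1/\lambda\le h$. This proves~\eqref{eq:y}.

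\emph{Step 2: the partition.} Cut $[h_j,2b_j]$ into $1+2p+14p\ell_j$ intervals of the form $[\tau,2\tau]$, and place in each of them the nodes $s_l=\tau(1+l/p)$, $l=0,\dots,p$. For each node $s$, we call $F=y_j(s)$ a \emph{snapshot of level $j$}. There are $\lesssim p^2(\ell_j+1)$ snapshots of level $j$, and hence at most $1/\eta$ in total.

For $\omega\in[0,1)$ and $\delta>0$, consider the rounding map
\[
Q_\delta(a)=\sign(a)\,\delta\,\big\lfloor|a|/\delta+\omega\big\rfloor .
\]
It is odd and satisfies $|Q_\delta(a)-a|\le\delta$. For uniform $\omega$, the probability that $Q_\delta(a)\ne Q_\delta(a')$ is at most $|a-a'|/\delta$ (if the signs differ, compare both with $Q_\delta(0)=0$). We round the snapshot $F=y_j(s)$ to
\[
\hat F=Q_{\delta_F}(F),\qquad\delta_F=\eta^2\sqrt{h_j/s},
\]
with a common $\omega$ to be chosen below. We also let $v_0$ and $z$ be the roundings of $g$ and $u(\infty)$ with $\delta=\eta$ and $\omega=0$. In particular, $\|v_0\|_\infty\le1$ and $\|v_0-g\|_\infty\le\eta$.

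Let $\cP$ be generated by the level sets of $v_0$, $z$ and all the $\hat F$. A rounded snapshot of level $j$ takes at most $5/\delta_F$ values, and $\log(5/\delta_F)\lesssim p(\ell_j+1)$. This proves 1).

\emph{Step 3: the weights.} Write $\nabla_j=\nabla_{h_j}$. Let $B_j$ be the event that $\nabla_j\hat G\ne0$ for some snapshot $G$ of level greater than $j$; thus $B_N$ is empty. Since rounding is odd,
\[
\nabla_j\hat G=Q_{\delta_G}\big(G(X_0)\big)-Q_{\delta_G}\big(S_{h_j}G(X_{h_j})\big).
\]
For a fixed path of the process, the average of $\one_{B_j}$ over $\omega$ is therefore at most $Z_j=\sum_G|\nabla_jG|/\delta_G$, where $G$ runs over the snapshots of level greater than $j$. By~\eqref{eq:gradient} and~\eqref{eq:y}, each term of this sum has root mean square at most $\eta^{-2}\sqrt{2h_j/h_{j+1}}$. There are at most $1/\eta$ terms, so~\eqref{eq:separation} gives
\[
\E[Z_j^2]^{1/2}\le\eta^3\sqrt{2h_j/b_j}.
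\]
Hence the average of $\mathbb P(B_j)$ over $\omega$ is at most $2\eta^3$. For a snapshot $F=y_j(s)$, the Cauchy--Schwarz inequality bounds the average of $(s/h_j)\E[|\nabla_jF|\one_{B_j}]$ by
\[
\frac s{h_j}\sqrt{\frac{2h_j}s}\;\eta^3\sqrt{\frac{2h_j}{b_j}}=2\eta^3\sqrt{\frac s{b_j}}\le3\eta^3 .
\]
The sum of these quantities over all levels and all snapshots has average at most $5\eta^2$. We can thus fix $\omega$ so that, for every $j$ and every snapshot $F=y_j(s)$,
\begin{equation}\label{eq:cut}
\mathbb P(B_j)\le5\eta^2,\qquad\frac1{h_j}\E\big[|\nabla_jF|\one_{B_j}\big]\le\frac{5\eta^2}s .
\end{equation}

Now define the nonnegative symmetric forms
\[
\cE_j(f,\phi)=\frac1{2h_j}\E\big[\nabla_jf\,\nabla_j\phi\,\one_{B_j^c}\big],\qquad\tE=\sum_{j=1}^N\cE_j,
\]
and write $\tE(\phi)=\tE(\phi,\phi)$. In words, layer $j$ contains the interactions accumulated over a time $h_j$, except those that would alter a rounded snapshot of a later window. By Lemma~\ref{lem:realization}, there is a kernel $U$, constant on products of blocks, such that $\tilde L=L^{\rm o}_U$ satisfies $\langle\tilde Lf,\phi\rangle=\tE(f,\phi)$ on block functions. If $W\ge0$, then $S_t\equiv1$ and $U\ge0$. Our model is $(\cP,U,v_0)$.

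Since $\cE(u(\infty))=0$, formula~\eqref{eq:gradient} gives $\nabla_ju(\infty)=0$ almost surely. Then $\nabla_jz=0$ almost surely, so $\tilde Lz=0$. This proves 3).

\emph{Step 4: action of the model on snapshots.} Let $F=y_j(s)$ be a snapshot and let $\phi$ be a block function with $\|\phi\|_\infty\le1$. We claim that
\begin{equation}\label{eq:key}
\big|\tE(\hat F,\phi)-\langle L_{h_j}F,\phi\rangle\big|\lesssim\eta^2\bigg(\frac1s+\sqrt{\frac{\tE(\phi)}s}\,\bigg).
\end{equation}
For $i<j$, we have $\cE_i(\hat F,\phi)=0$ by the definition of $B_i$. For $i>j$, we have $|\cE_i(\hat F,\phi)|\le4/h_i$, because $\|\hat F\|_\infty\le2$. By~\eqref{eq:separation}, these terms add up to at most $8/h_{j+1}\le16\eta^{12}/s$. For $i=j$, the Cauchy--Schwarz inequality gives
\[
|\cE_j(\hat F-F,\phi)|\le\sqrt{2\delta_F^2/h_j}\,\sqrt{\tE(\phi)}=\eta^2\sqrt{2\tE(\phi)/s},
\]
while~\eqref{eq:gradient} and~\eqref{eq:cut} give $|\cE_j(F,\phi)-\langle L_{h_j}F,\phi\rangle|\le5\eta^2/s$. This proves~\eqref{eq:key}.

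\emph{Step 5: interpolation in time.} Fix $j$, and write $h=h_j$ and $y=y_j$. On each interval $[\tau,2\tau]$ of Step 2, let $\pi_0,\dots,\pi_p$ be the Lagrange polynomials of the nodes, let $F_l=y(s_l)$, and set
\[
Y(s)=\sum_l\pi_l(s)F_l,\qquad w(s)=\sum_l\pi_l(s)\hat F_l .
\]
Adjacent intervals share a node, so $w$ is a continuous path of block functions on $[h,2b_j]$.

In units of $\tau/p$, the product of the distances from $s\in[\tau,2\tau]$ to any set of the nodes $s_l$ is at most $p!$. The same holds for a set of $p$ points, one between each two consecutive nodes. The first fact gives $|\pi_l|\le\binom pl$. Together with Markov's inequality for derivatives of polynomials, it yields $\sum_l|\pi_l|\le1/\eta$ and $\sum_l|\pi_l'|\le2p^2/(\eta\tau)$. Since $\delta_{F_l}\le\eta^2$,
\[
\|w-Y\|_\infty\le\eta,\qquad\|w'-Y'\|_\infty\le2p^2\eta/\tau .
\]
Next, apply the Lagrange remainder formula to the scalar functions $\langle y(s),f\rangle$ and $\langle y'(s),f\rangle$ with $\|f\|_2=1$. By Rolle's theorem, $\langle Y',f\rangle$ interpolates $\langle y',f\rangle$ at one point between each two consecutive nodes. Also, $-L_hY$ is the interpolant of $y'=-L_hy$ at the nodes. Using~\eqref{eq:y} and $p!/p^p\le2\eta$, we get
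\[
\|Y-y\|_2\le2\eta,\qquad\|Y'-y'\|_2\le2(p+1)\eta/\tau,\qquad\|L_hY+y'\|_2\le2(p+2)\eta/\tau .
\]
Thus $\|w-y\|_2\le3\eta$ and $\|w'+L_hY\|_2\lesssim p^2\eta/s$. Applying~\eqref{eq:key} to each $F_l$ and summing with the weights $\pi_l(s)$, we conclude that
\begin{equation}\label{eq:residual}
\big|\langle w'(s),\phi\rangle+\tE(w(s),\phi)\big|\lesssim\frac{p^2\eta}s+\eta\sqrt{\frac{\tE(\phi)}s}
\end{equation}
for all but finitely many $s\in[h,2b_j]$ and all block functions with $\|\phi\|_\infty\le1$.

\emph{Step 6: the error.} Let $t\in[a_j,b_j]$. For $s\in[h,t+h]$, define the block function
\[
\phi(s)=e^{-(t+h-s)\tilde L}\sign\big(w(t+h)-v(t)\big).
\]
By~\eqref{eq:smoothing} applied to $U$, we have $\|\phi(s)\|_\infty\le1$ and $\tE(\phi(s))\le1/(t+h-s)$. Differentiating $\langle w(s),\phi(s)\rangle$ gives
\[
\|w(t+h)-v(t)\|_1=\langle w(h)-v_0,\phi(h)\rangle+\int_h^{t+h}\Big(\langle w'(s),\phi(s)\rangle+\tE(w(s),\phi(s))\Big)\dd s .
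\]
By~\eqref{eq:residual}, the integral is at most a constant times
\[
p^2\eta\log\frac{2b_j}h+\eta\int_0^{t+h}\frac{\mathrm ds}{\sqrt{s(t+h-s)}}\lesssim p^3\eta\,(\ell_j+1).
\]
In the first term, $w(h)-v_0$ is uniformly within $2\eta$ of $u(h)-g=-hL_hg$. By~\eqref{eq:gradient}, \eqref{eq:cut} and $h/t\le\eta^2$,
\[
h\,|\langle L_hg,\phi(h)\rangle|\le h\,|\cE_j(g,\phi(h))|+2\,\mathbb P(B_j)\le\sqrt{2h/t}+10\eta^2\lesssim\eta .
\]
Moreover, $\|w(t+h)-u(t)\|_2\le3\eta+h/t\le4\eta$ by Step 5 and~\eqref{eq:y}. Since $u(t)$ and $v(t)$ are bounded by $1$,
\[
\|u(t)-v(t)\|_2^2\le2\|u(t)-v(t)\|_1\lesssim p^3\eta\,\eps^{-3}\le p^3\eps^3 .
\]
For small $\eps$, this proves 2).
\end{proof}

The cost of a window in Proposition~\ref{prop:windows} is quadratic in its logarithmic length. Covering all the times at which the solution moves could therefore cost $\eps^{-4}$, up to logarithms. To reach $\eps^{-2}$, we break long windows at random places, and let different parts of the population use different breaks.

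\begin{thm}[Number of blocks for all times]\label{thm:infinite}
There are absolute constants $c,C,\eps_0>0$ such that, for $0<\eps\le\eps_0$,
\[
c\,\eps^{-2}\le\log K^{\rm o}(\eps,\infty)\le C\,\eps^{-2}\log^3(1/\eps).
\]
The upper bound holds for $\log k^{\rm o}(W,g;\eps,\infty)$ for every kernel $W$ and every $g$ with $\|g\|_\infty\le1$, and one can take $U\ge0$ when $W\ge0$. The lower bound already holds for graphons with values in $[0,1]$.
\end{thm}

\begin{proof}
\emph{Upper bound: choice of the windows.} With $R$ as in~\eqref{eq:parameters}, call $[R^i,R^{i+1}]$ the $i$-th \emph{epoch}, for $i\in\mathbb Z$, and set
\[
m_i=\big\lfloor\|u(R^i)\|_2^2/\eps^2\big\rfloor-\big\lfloor\|u(R^{i+1})\|_2^2/\eps^2\big\rfloor .
\]
These are nonnegative integers with $\sum_im_i\le\eps^{-2}$. Call an epoch \emph{active} if $m_i\ge1$. The function $\|u\|_2^2$ decreases by at most $(m_i+1)\eps^2$ over an active epoch. It decreases by at most $\eps^2$ over any run of consecutive inactive epochs, including a run that extends to $0$ or to $\infty$. If no epoch is active, then $\|u(t)-g\|_2\le\eps$ for all $t$ by~\eqref{eq:monotone}, and $U=0$ with a rounding of $g$ has error at most $2\eps$. We now exclude this case.

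To the active epochs, in their natural order, assign adjacent half-open intervals $J_i\subset\mathbb R$ of lengths $1/m_i$. Draw $\theta$ uniformly in $[0,1)$ and \emph{drop} epoch $i$ if $J_i$ meets $\theta+\mathbb Z$. This happens with probability $1/m_i$. Let $\Omega_\theta$ consist of the active epochs that are not dropped, together with the endpoints of all active epochs.

The connected components of $\Omega_\theta$ are windows $[a_j,b_j]$ with $b_j=R^{\ell_j}a_j$ and $a_{j+1}\ge Rb_j$, and their number is $N\le2\eps^{-2}$. The intervals $J_i$ of the $\ell_j$ epochs in one window form an interval that avoids $\theta+\mathbb Z$, so their total length is at most $1$. With sums over these epochs, the Cauchy--Schwarz inequality gives
\[
\ell_j^2\le\Big(\sum m_i\Big)\Big(\sum\frac1{m_i}\Big)\le\sum m_i .
\]
It follows that $\sum_j(\ell_j+1)^2\le2\eps^{-2}+2N\le6\eps^{-2}$. Proposition~\ref{prop:windows} applies and gives a model with at most $\exp(Cp^3\eps^{-2})$ blocks. Let $v_\theta$ be its solution.

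\emph{Upper bound: the error between windows.} Let $t$ belong to a component $(s,s')$ of $(0,\infty)\setminus\Omega_\theta$, and put $\Delta=\|u(s)-u(s')\|_2$. If $s'<\infty$, we apply~\eqref{eq:monotone} to both $u$ and $v_\theta$ and get
\[
\|v_\theta(t)-u(t)\|_2\le\|v_\theta(s')-v_\theta(s)\|_2+\|v_\theta(s)-u(s)\|_2+\Delta\le2\Delta+3\eps .
\]
If $s'=\infty$, the same bound holds, because the function $z$ of Proposition~\ref{prop:windows} satisfies
\[
\|v_\theta(t)-z\|_2\le\|v_\theta(s)-z\|_2\le\Delta+2\eps,\qquad\|z-u(t)\|_2\le\eps+\Delta .
\]
The component is either a run of inactive epochs, and then $\Delta^2\le\eps^2$, or a single dropped epoch $i$, and then $\Delta^2\le(m_i+1)\eps^2$. For $t$ inside an active epoch $i$, the latter case has probability $1/m_i$. Setting $\Delta=0$ for $t\in\Omega_\theta\cup\{0\}$, we have $\E_\theta\Delta^2\le2\eps^2$ for every fixed $t\ge0$. Therefore
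\begin{equation}\label{eq:mean}
\E_\theta\|v_\theta(t)-u(t)\|_2^2\le8\,\E_\theta\Delta^2+18\eps^2\le34\eps^2\qquad\text{for all }t\ge0 .
\end{equation}

\emph{Upper bound: a single model.} The set $\Omega_\theta$ changes only when $\theta$ crosses an endpoint of some $J_i$ modulo $1$. Hence only $M\lesssim\eps^{-2}$ models occur with positive probability. Denote their partitions, kernels, solutions and probabilities by $\cP_r$, $U_r$, $v^{r}$ and $\alpha_r$, for $r=1,\dots,M$.

The set $\{u(t):0\le t\le\infty\}$ is compact in $L^2$. There is thus a finite partition $\mathcal Q$, refining all the $\cP_r$, such that $\|u(t)-\Pi_{\mathcal Q}u(t)\|_2\le\eps$ for all $t$. Split $I$ into sets $D_1,\dots,D_M$ with $|D_r\cap Q|=\alpha_r|Q|$ for every $Q\in\mathcal Q$. Define $U=U_r/\alpha_r$ on $D_r\times D_r$ and $U=0$ elsewhere, and take the initial condition $v^r(0)$ on $D_r$.

This is a block model whose blocks are the sets $D_r\cap P$ with $P\in\cP_r$. Their number is at most $M\exp(Cp^3\eps^{-2})$, whatever the size of $\mathcal Q$. Since $|D_r\cap P|=\alpha_r|P|$, its solution $v(t)$ equals $v^r(t)$ on $D_r$. By~\eqref{eq:mean},
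\[
\|v(t)-\Pi_{\mathcal Q}u(t)\|_2^2=\sum_r\alpha_r\big\|\Pi_{\mathcal Q}\big(v^r(t)-u(t)\big)\big\|_2^2\le34\eps^2 .
\]
So $\|v(t)-u(t)\|_2\le7\eps$ for all $t\ge0$, and it remains to replace $\eps$ by $\eps/7$.

\emph{Lower bound.} We use a hierarchical society whose levels reach agreement one after another. Let $n=\lfloor1/(16\eps)\rfloor$ and $m=\lfloor n^2/2\rfloor$. Let $\sigma_1,\dots,\sigma_m\in\{\pm1\}$ encode the first $m$ binary digits of $x\in I$, and let $\Pi_j$ be the conditional expectation given $\sigma_1,\dots,\sigma_j$. Let $g_j$ be the random walk $(\sigma_1+\dots+\sigma_j)/n$, stopped when it reaches $\pm1$, and take $g=g_m$. By Kolmogorov's inequality, the set $A$ on which the walk makes all its $m$ steps has measure at least $1-m/n^2\ge1/2$.

For small $\gamma>0$, the kernel
\begin{equation}\label{eq:hierarchy}
W(x,y)=\sum_{j=0}^{m-1}\gamma^{2(m-j)}\,2^j\,\one\{\sigma_i(x)=\sigma_i(y)\text{ for all }i\le j\}
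\end{equation}
takes values in $[0,1]$. Its Laplacian is $\sum_{j<m}\gamma^{2(m-j)}(1-\Pi_j)$. The martingale difference $g_i-g_{i-1}$ is an eigenfunction, with eigenvalue $\lambda_i=\sum_{j<i}\gamma^{2(m-j)}$. Put $t_j=\gamma^{-2(m-j)-1}$. As $\gamma\to0$, the product $t_j\lambda_i$ tends to $0$ if $i\le j$ and to $\infty$ if $i>j$. We can therefore fix $\gamma$ so that $\|u(t_j)-g_j\|_2\le\eps$ for $j=0,\dots,m$.

Consider a model with $k$ blocks and error at most $\eps$. Let $\hat\sigma_i$ be the sign of $v(t_i)-v(t_{i-1})$, taken to be $+1$ where this difference vanishes. The difference is within $4\eps$ of $g_i-g_{i-1}$ in $L^2$, and $g_i-g_{i-1}=\sigma_i/n$ on $A$. Hence
\[
|A\cap\{\hat\sigma_i\ne\sigma_i\}|\le16\eps^2n^2\le1/16 .
\]
By Markov's inequality, the vectors $\sigma$ and $\hat\sigma$ differ in at most $m/4$ coordinates on a set of measure at least $|A|-1/4\ge1/4$. The vector $\hat\sigma$ takes at most $k$ values. By Hoeffding's inequality, $\sigma$ falls in a given Hamming ball of radius $m/4$ with probability at most $e^{-m/8}$. We conclude that $k\ge e^{m/8}/4$.
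\end{proof}

As in~\cite{pgf}, the opposing dynamics on a graph with $n$ nodes is the dynamics of a kernel, once node $i$ is identified with the interval $(\frac{i-1}n,\frac in]$. Theorem~\ref{thm:infinite} applies to it, but the sets $D_r$ may split a node among several blocks. A clustering of whole nodes is available at a higher cost.

\begin{cor}[Clustering of finite graphs]\label{cor:graphs}
Let $A$ be a real symmetric matrix of any size $n$, let $\dot u_i=\sum_j(A_{ij}u_j-|A_{ij}|u_i)$ with $|u_i(0)|\le1$, and let $\eps\le\eps_0$. There is an opposing block model, whose blocks are at most $\exp(C\eps^{-4}\log^3(1/\eps))$ sets of nodes, such that $\frac1n\sum_i|u_i(t)-v_i(t)|^2\le\eps^2$ for all $t\ge0$.
\end{cor}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:infinite} for the kernel with values $nA_{ij}$, without dropping any epoch. Then $\sum_j(\ell_j+1)\le2\eps^{-2}$, so $\sum_j(\ell_j+1)^2\le4\eps^{-4}$. Between windows we have $\Delta\le\eps$, so the single model given by Proposition~\ref{prop:windows} has error at most $5\eps$ at all times. Its partition is generated by functions that are constant on each node. It remains to replace $\eps$ by $\eps/5$.
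\end{proof}

\section{Examples}\label{sec:examples}

In this section we show that three features of Theorem~\ref{thm:infinite} are necessary: the free choice of the weights, the opposing rule, and the dependence of the model on the initial condition. We call a block model \emph{averaged} if $U$ is the average of $W$ on each product of blocks. This is the choice made by regularity lemmas and by orthogonal projection on clusters.

\begin{prop}[Averaged models fail]\label{prop:averaging}
Let $g(x)=\cos2\pi x$. For every $k$ there is a graphon with values in $\{0,1\}$ such that every averaged model with at most $k$ blocks has $\sup_{t\ge0}\|u(t)-v(t)\|_2>1/2$.
\end{prop}

\begin{proof}
View $I$ as a circle. For small $r>0$, let $W(x,y)=1$ if $x$ and $y$ are at distance at most $r$, and $W(x,y)=0$ otherwise. Then $Lg=\lambda g$ with $\lambda=\int_{-r}^r(1-\cos2\pi s)\dd s=O(r^3)$.

For every measurable set $A$, the intermediate value theorem gives an arc of length $r$ in which $A$ has density $|A|$. The pairs inside this arc show that $\cE(\one_A)\ge r^2\Var(\one_A)$. A function with at most $k$ values can be written as $f=\beta_0+\sum_{i=1}^{k-1}\beta_i\one_{A_i}$, with nested sets $A_i$ and $\beta_1,\dots,\beta_{k-1}\ge0$. The cross terms in $\cE(f)$ are nonnegative, so
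\[
\cE(f)\ge r^2\sum_{i=1}^{k-1}\beta_i^2\Var(\one_{A_i})\ge\frac{r^2}k\Var(f).
\]
An averaged model has the same energy as $W$ on block functions. Hence $\Var(v(t))\le e^{-2tr^2/k}\Var(v_0)$.

We may assume that $\|v_0-g\|_2\le1/2$. Take $t=r^{-5/2}$ and let $r\to0$. Then $u(t)\to g$, while the distance from $v(t)$ to the constant functions tends to $0$, uniformly over the models. Since $g$ is at distance $1/\sqrt2$ from the constant functions, the claim holds for small $r$.
\end{proof}

\begin{rem}[The repelling model]
Let $g(x)=2x-1$ and $W(x,y)=g(x)g(y)$. The repelling solution is $e^{t/3}g$. For any finite partition, its distance from the block functions is $e^{t/3}\|g-\Pi_\cP g\|_2$, which is unbounded. Thus $K^{\rm r}(\eps,\infty)=\infty$ for every $\eps$.
\end{rem}

\begin{rem}[Dependence on the initial condition]
No bound on $k$ allows a single kernel $U$ with $k$ blocks to serve all initial conditions, even if these are not required to be block functions. Indeed, the spectrum of $L_U^{\rm o}$ on $L^2(I)$ has at most $2k$ points, since on the orthogonal complement of the block functions it multiplies by a block function. Take $W$ as in~\eqref{eq:hierarchy} with $m>2k$ and $\gamma$ small. The intervals $[\gamma^{1/2}\lambda_i,\gamma^{-1/2}\lambda_i]$ are disjoint, so one of them misses this spectrum. For that $i$, take $g=\sigma_i$, so that $u(t)=e^{-\lambda_it}\sigma_i$. Between the times $0.1/\lambda_i$ and $10/\lambda_i$, this solution moves by more than $0.9$ in $L^2$, whereas $e^{-tL^{\rm o}_U}g$ moves by $o(1)$ as $\gamma\to0$. The error exceeds $0.4$ at one of these two times.
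\end{rem}

\section{Conclusion}\label{sec:conclusion}

We have measured how far opinion dynamics on signed graphons are from the piece-wise constant case, for a given bounded initial condition and freely chosen weights. On a fixed time interval, the worst-case number of communities is quasi-polynomial in $1/\eps$ for both rules. For the opposing rule, $\exp(\eps^{-2+o(1)})$ communities suffice for all times and are needed in the worst case, and their weights cannot in general be obtained by averaging.

We have not determined whether the factor $\log^3(1/\eps)$ in Theorem~\ref{thm:infinite} is needed, whether its kernel $U$ can be taken with values in $[-1,1]$ when $W$ is a graphon, or whether the exponent $4$ in Corollary~\ref{cor:graphs} can be lowered to $2$. Our proof for the half-line relies on symmetry, and the case of directed networks also remains open.

\end{document}
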